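# Dynamics and Separation in Damped Multi-Solitons: the Logarithmic Law Is Not Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Solitons of the damped nonlinear Klein–Gordon equation interact through exponentially small tails. In every multi-soliton whose motion has been determined so far, the smallest distance between two centers is asymptotic to $\log t$. We show that this law fails in each dimension $2\le d\le5$, for every damping and every subcritical power $p>2$. There is a 19-soliton whose smallest distance is asymptotic to $\kappa\log t$ with $\kappa\approx0.958$. The rates $\kappa$ that occur are dense in an interval, which for the cubic equation contains $[1/\sqrt3,1]$. These solutions approach a sum of solitons at speed $t^{-\kappa+o(1)}$ instead of $t^{-1}$. The proof uses the dynamics of normalized weights, which Banburski et al. developed for deep networks. The centers follow the gradient flow of an exponential loss. When the shortest pairs cancel in this loss, their length is set by the implicit bias of the flow, and we design that bias.

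## 1 Introduction

The damped Klein–Gordon equation

$$\partial_t^2u+2\alpha\,\partial_tu-\Delta u+u-|u|^{p-1}u=0,\qquad x\in\mathbb R^d,\tag{1}$$

is a basic model for the decomposition of a wave into solitons. A multi-soliton is a solution that approaches a sum of signed copies of the ground state with diverging mutual distances. One would like to know 1) which *signs* can occur, 2) which *shapes* the centers can form, and 3) how *fast* they separate. Our subject is the last question.

The expected answer comes from a short computation. At distance $D$ the force between two solitons is roughly $e^{-D}$, and damping makes velocity proportional to force. This suggests the *logarithmic law*

$$D(t)\sim\log t$$

for the smallest distance between centers. Côte, Martel, Yuan and Zhao [2] proved it for two solitons and described logarithmic distance as the universal behavior of (1). The law holds for any number of solitons on the line [3], for three and four solitons in higher dimensions [5, 6, 7], and for the regular polytopes constructed in [4]. To our knowledge, it has remained open whether it holds for every multi-soliton.

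Our starting point is an idea from learning theory. Banburski et al. [1] consider the gradient flow of an exponential loss for a homogeneous model and split the weights into a scale $\rho$ and a direction $V$. They argue that the stationary directions are those of a constrained norm problem, whose Lagrange multipliers sit on the support vectors. Soliton centers follow a flow of this kind. The training examples are the pairs of solitons, and the model outputs their distances. The new feature is that examples carry weights of both signs, so some can cancel. A cancelled pair behaves like a test point: its distance is determined by the norm problem, and it can lie below the training margin.

Our *main result* is that *the logarithmic law is false in every dimension $2\le d\le5$, and the values of $\lim D(t)/\log t$ are dense in the interval $[\kappa_p,1]$*, where

$$\kappa_p=\max\Big\{\frac1{\sqrt3},\frac2{p+1}\Big\}<\frac23 .$$

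We also prove the following.

- Nineteen solitons suffice for a counterexample.
- The $O(t^{-1})$ convergence to a sum of solitons, proved for two solitons in [2], fails as well.
- In dimensions four and five, *every* soliton can have its nearest neighbors at distance $\kappa\log t$ with $\kappa<1$. Sixteen solitons suffice.

Theorem 1 in Section 4.7 collects the precise statements.

## 2 Multi-solitons: definitions and properties

*Assumptions.* Throughout, $\alpha>0$, $2\le d\le5$, $p>2$ and $(d-2)p<d+2$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ product and set

$$f(u)=|u|^{p-1}u,\qquad F(u)=\frac{|u|^{p+1}}{p+1},\qquad m=\frac{d-1}2,\qquad\theta=\min\Big\{2,\frac{p+1}2\Big\}.$$

Note that $1/\theta\le\kappa_p$. Equation (1) is locally well posed in $H^1\times L^2$, and a solution continues as long as its norm stays bounded. The energy $E=\frac12\int(|\nabla u|^2+u^2+(\partial_tu)^2-2F(u))$ satisfies $\dot E=-2\alpha\|\partial_tu\|_{L^2}^2$. See [16] and [2, §1.1].

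*Ground state.* Let $Q$ be the positive radial $H^1$ solution of $-\Delta Q+Q=Q^p$, and let $c_1=\|\partial_1Q\|_{L^2}^2$. We use three standard facts; see [2, (1.11), Lemma 1.7, and Lemma 2.1(iv) with its proof].

- **(Q1)** $Q(x)\asymp(1+|x|)^{-m}e^{-|x|}$ and $|\nabla Q|\lesssim Q$.
- **(Q2)** The operator $H=-\Delta+1-pQ^{p-1}$ annihilates each $\partial_kQ$. It has one negative eigenvalue $-\nu_0^2$, with a normalized radial eigenfunction $0<Y\lesssim Q$. For some $c,C>0$ and all $\varepsilon\in H^1$,
$$\langle H\varepsilon,\varepsilon\rangle\ge c\|\varepsilon\|_{H^1}^2-C\big(\langle\varepsilon,Y\rangle^2+|\langle\varepsilon,\nabla Q\rangle|^2\big).$$
- **(Q3)** Define $G(|x|)=(2\alpha c_1)^{-1}\int Q^p(y)Q(y+x)\,dy$. For some $c_0>0$,
$$-G'(r)=c_0r^{-m}e^{-r}\big(1+O(1/r)\big).$$

*Multi-solitons.* Given signs $\sigma_1,\dots,\sigma_K$ and centers $z\in(\mathbb R^d)^K$, with $K\ge2$, put

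$$Q_i=\sigma_iQ(\cdot-z_i),\quad Y_i=\sigma_iY(\cdot-z_i),\quad R_z=\sum_iQ_i,\quad r_{ij}(z)=|z_i-z_j|,\quad D=\min_{i<j}r_{ij}.$$

A solution on $[t_0,\infty)$ is a *$K$-soliton* if there are centers $z(t)$ with

$$\|u(t)-R_{z(t)}\|_{H^1}+\|\partial_tu(t)\|_{L^2}\to0,\qquad D(t)\to\infty.$$

The centers are determined up to relabelling and $o(1)$. The *rate* of $u$ is $\lim D(t)/\log t$, when this limit exists.

*Exponential loss and homogeneity.* The interaction energy is

$$L(z)=-\sum_{i<j}\sigma_i\sigma_j\,G(r_{ij}(z)).$$

Each distance $r=r_{ij}$ is positively homogeneous of degree one, so for $\rho>0$

$$r(\rho V)=\rho\,r(V),\qquad\nabla r(\rho V)=\nabla r(V),\qquad V\cdot\nabla r(V)=r(V).\tag{2}$$

The last identity plays the role of the structural property of ReLU networks in [1].

*Symmetry.* Let $\Gamma\subset O(d)$ be a finite group with a character $\chi:\Gamma\to\{\pm1\}$. Suppose $\Gamma$ permutes the labels, with $\sigma_{\gamma i}=\chi(\gamma)\sigma_i$. The symmetric configurations form the linear space

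$$\mathcal V=\{z:\ z_{\gamma i}=\gamma z_i\ \text{ for all }\gamma,i\}.$$

This is the fixed space of an orthogonal action that preserves $L$. Hence, for $z\in\mathcal V$, the vector $\nabla L(z)$ lies in $\mathcal V$ and equals the gradient of $L|_{\mathcal V}$. The corresponding symmetry $u(\gamma x)=\chi(\gamma)u(x)$ is preserved by (1).

*Silent classes.* Put two pairs in the same *class* if their distances agree as functions on $\mathcal V$. A class $e$ has a distance function $r_e$ and a weight $n_e=-\sum_{\{i,j\}\in e}\sigma_i\sigma_j$. Then

$$L|_{\mathcal V}=\sum_en_e\,G(r_e).\tag{3}$$

We call $e$ *silent* if $n_e=0$. Gradients of $r_e$ are always taken in $\mathcal V$.

## 3 Related work

Feireisl [9] gave the first construction of multi-solitons for (1). Besides the results of [2, 3, 4] mentioned above, Ishizuka determined the motion of three solitons [5] and of four solitons [6, 7]. The closest work to ours is [8], which excludes planar multi-solitons with one soliton of one sign and six of the other. In particular, a regular hexagon with an opposite soliton at its center cannot expand on its own in the plane. We embed this configuration in a larger frame that pulls it open.

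Chains of equal signs in tension, balanced by alternating chains in compression, were used to construct stationary solutions by Musso, Pacard and Wei [12] and by Ao, Musso, Pacard and Wei [13]. Our frames use the same two kinds of chain. Their balance equation differs, because the net force on each soliton must be proportional to its position.

The passage from an exponential loss to a constrained norm problem is due to Soudry et al. [10] for linear models. We use the formulation in terms of normalized weights from [1]; see Lyu and Li [11] for convergence to KKT points in homogeneous networks. These works assume positive weights and describe trajectories that are given. We need signed weights, and we must construct trajectories that reach unstable stationary points. We therefore borrow the idea but none of the theorems.

The estimates in the Appendix adapt the modulation and energy method of [2], with an orthogonality condition of the type used by Ishizuka and Nakanishi [15]. The topological selection of initial data follows Côte, Martel and Merle [14].

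## 4 Main results

We connect three problems:

1. equation (1) near a sum of distant solitons;
2. the gradient flow $\dot z=-\nabla L(z)$;
3. the search for stationary points of $|V|^2$ when certain distances are constrained to equal $1$.

Section 4.1 reduces the first problem to the second. Section 4.2 shows that suitable solutions of the third give solutions of the first. Sections 4.3 to 4.5 construct such solutions with silent distances below $1$. Throughout,

$$\rho=\log t,\qquad V=z/\rho.$$

### 4.1 Reduction to a gradient flow

Write $u=R_z+\varepsilon$ and $\partial_tu=\eta$, and let $N=\|(\varepsilon,\eta)\|_{H^1\times L^2}$. We fix the centers by

$$\langle\eta+2\alpha\varepsilon,\nabla Q_i\rangle=0,\qquad i=1,\dots,K.\tag{4}$$

At fixed $(u,\partial_tu)$, the derivative of the left side with respect to $z$ is $2\alpha c_1I+O(N+e^{-D/2})$. While $N$ is small and $D$ is large, the implicit function theorem therefore continues $z(t)$ uniquely, with continuous dependence on the data. The centers are $C^1$ in time because the solution is $C^1$ in $L^2\times H^{-1}$.

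Set

$$\nu^\pm=-\alpha\pm\sqrt{\alpha^2+\nu_0^2},\qquad\zeta^\pm=\nu^\pm+2\alpha,\qquad h_i^\pm=\langle\zeta^\pm\varepsilon+\eta,Y_i\rangle .$$

Given distant centers $z$ and $h\in\mathbb R^K$, the *prepared data* are $(R_z,\eta)$, where $\eta$ is the unique element of $\operatorname{span}\{Y_i,\partial_kQ_i\}$ with

$$\langle\eta,Y_i\rangle=h_i,\qquad\langle\eta,\nabla Q_i\rangle=0\qquad\text{for all }i.$$

The Gram matrix of this family is nearly diagonal. So $\eta$ exists, depends continuously on $(z,h)$, and satisfies $\|\eta\|_{L^2}\lesssim|h|$. Prepared data satisfy (4) and have $h_i^\pm=h_i$.

If $z\in\mathcal V$ and $h$ is constant on $\Gamma$-orbits, the prepared data are symmetric. By uniqueness, $z(t)$ then stays in $\mathcal V$ and $h^+(t)$ stays constant on orbits.

**Lemma 1.** *Fix the signs and constants $\kappa\in(1/\theta,1]$, $q\in(1,\kappa\theta)$, $\beta\in(\frac12,1)$ and $C_0>0$. Put $\delta(t)=t^{-\kappa}e^{\sqrt\rho}$. There is $M$ such that the following holds for all large $t_0$. Suppose $u$ has prepared data at $t_0$, and that on $[t_0,T]$*

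$$D\ge\kappa\rho-C_0\rho^{1-\beta},\qquad\max_i|h_i^+|\le\delta,\qquad N\le M\delta.\tag{5}$$

*Then on $[t_0,T]$ we have $N\le M\delta/2$ and*

$$\dot z=-\nabla L(z)+O(t^{-q}),\tag{6}$$

$$\dot h_i^\pm-\nu^\pm h_i^\pm=\sum_{j\ne i}\langle f'(Q_i)Q_j,Y_i\rangle+O(t^{-q})=o(\delta).\tag{7}$$

*The error bounds are uniform in $t_0$, $T$ and the data. At time $t_0$, the third bound in (5) follows from the first two.*

The proof is in the Appendix. Individual forces can be as large as $t^{-\kappa+o(1)}$, but the error in (6) is smaller than $1/t$. It is therefore enough for the large forces to cancel in $L$.

### 4.2 Stationary points of the normalized flow are attained

A configuration $Z\in\mathcal V$ is *admissible* if the following conditions hold.

- **(A1)** Every class that is not silent has $r_e(Z)\ge1$. Those with equality form the *support set* $\mathcal A$.
- **(A2)** The vectors $\nabla r_e(Z)$, $e\in\mathcal A$, are linearly independent.
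- **(A3)** $Z=\sum_{e\in\mathcal A}\lambda_e\nabla r_e(Z)$, with $\lambda_en_e>0$ for each $e\in\mathcal A$.
- **(A4)** $\kappa:=\min_{i<j}r_{ij}(Z)>1/\theta$.

Condition (A3) is the Lagrange equation of problem 3, with prescribed signs for the multipliers. It forces $\mathcal A\neq\emptyset$, so $\kappa\le1$.

**Proposition 1.** *If $Z$ is admissible, there is a $K$-soliton with $z(t)/\log t\to Z$. Its rate is $\kappa$, and it satisfies (5), (6) and (7) for all large $t$.*

*Proof.* **Coordinates.** Let $J$ be the matrix with rows $\nabla r_e(Z)$, $e\in\mathcal A$, and let $S$ be the orthogonal projector of $\mathcal V$ onto $\ker J$. Put

$$\Lambda=\operatorname{diag}(\lambda_e),\qquad\Omega=\sum_{e\in\mathcal A}\lambda_e\nabla^2r_e(Z).$$

We have $SJ^T=0$, and so $SZ=0$ by (A3). The operator $S\Omega-I$ is symmetric on $\ker J$. Choose $\beta\in(\frac12,1)$ so that $-\beta$ is not one of its eigenvalues. Define

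$$\xi=SV,\qquad x_e=r_e(z)-\rho+m\log\rho-\log\frac{c_0n_e}{\lambda_e}\quad(e\in\mathcal A).$$

By (A2), the map $V\mapsto(SV,(r_e(V))_{e\in\mathcal A})$ is a diffeomorphism near $Z$. For large $\rho$, small values of $(\xi,x)$ therefore determine a unique $z\in\mathcal V$ with $V$ near $Z$. If $|\xi|+|x|=O(\rho^{-\beta})$, then

$$r_e(V)=1+O\Big(\frac{\log\rho}\rho\Big)\quad(e\in\mathcal A),\qquad V=Z+\xi+o(\rho^{-\beta}).\tag{8}$$

In particular, the first bound in (5) holds for a suitable $C_0$.

**Normalized dynamics.** Assume $|\xi|+|x|=O(\rho^{-\beta})$ and (5), and let a prime denote $d/d\rho$. For $e\in\mathcal A$, (Q3) gives

$$-t\,n_eG'(r_e(z))=\lambda_e\exp(-x_e)\Big(1+O\Big(\frac{\log\rho}\rho\Big)\Big).$$

Silent classes contribute nothing to (3). The remaining classes have $r_e(Z)>1$, so their contribution to $t\nabla L$ is bounded by a negative power of $t$. From (6), (2), (A3) and (8),

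$$z'-V=\sum_{e\in\mathcal A}\lambda_e\exp(-x_e)\nabla r_e(V)-V+o(\rho^{-\beta})=-J^T\Lambda x+(\Omega-I)\xi+o(\rho^{-\beta}).$$

Since $\rho V'=z'-V$, applying $S$ yields

$$\rho\,\xi'=(S\Omega-I)\xi+o(\rho^{-\beta}).\tag{9}$$

By (2),

$$x_e'=\nabla r_e(V)\cdot(z'-V)+r_e(V)-1+m/\rho.$$

As $J\xi=0$, this gives $x'=-JJ^T\Lambda x+J\Omega\xi+o(\rho^{-\beta})$. Put $y=x-(JJ^T\Lambda)^{-1}J\Omega\xi$. Using (9),

$$y'=-JJ^T\Lambda y+o(\rho^{-\beta}).\tag{10}$$

The matrix $JJ^T\Lambda$ is similar to the invertible symmetric matrix $(JJ^T)^{1/2}\Lambda(JJ^T)^{1/2}$. It is thus diagonalizable, with real nonzero eigenvalues.

Let $w$ list the coordinates of $\rho^\beta\xi$ and $\rho^\beta y$ in eigenbases, together with one number $h_i^+/\delta$ for each orbit of labels. While $|w|_\infty\le1$ and $N\le M\delta$, equations (9), (10) and (7) give

$$\frac{dw_k}{ds_k}=\mu_kw_k+o(1),\qquad\mu_k\ne0.\tag{11}$$

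Here the clock $s_k$ is $\log\rho$, $\rho$ or $t$, respectively. Take $t_0$ so large that each error is below $|\mu_k|/2$. Call $w_k$ *stable* if $\mu_k<0$ and *unstable* otherwise.

**Choice of data.** Start from prepared data whose stable coordinates vanish and whose unstable coordinates form an arbitrary point $v$ of the cube $[-1,1]^\ell$. Let $T(v)$ be the supremum of the times up to which $|w|_\infty\le1$ and $N\le M\delta$. Suppose that $T(v)$ is finite for every $v$.

The solution and its decomposition extend past $T(v)$. By Lemma 1, the bound on $N$ is strict at that time. By (11), no stable coordinate can reach $\pm1$. So some unstable coordinate has modulus $1$ at $T(v)$.

Again by (11), the modulus of an unstable coordinate has positive derivative whenever it equals $1$. All the inequalities are therefore strict before $T(v)$, and one fails immediately afterwards. Continuous dependence on the data now shows that $T$ is continuous. Moreover, $T(v)=t_0$ on the boundary of the cube.

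The unstable coordinates at time $T(v)$ thus define a continuous retraction of the cube onto its boundary. This contradicts Brouwer's theorem. Hence $T(v)=\infty$ for some $v$, and the corresponding solution has $V\to Z$ and $N\le M\delta\to0$. ∎

### 4.3 A silent wheel: nineteen solitons

Let $\Gamma$ be generated by the twelve symmetries of a regular hexagon in $\mathbb R^2\times\{0\}$ and by the reflections in the remaining coordinates. Take $\chi=1$. A planar symmetric configuration is specified by its points in the closed sector between

$$\omega_0=(1,0)\qquad\text{and}\qquad\omega_1=(\cos30^\circ,\sin30^\circ).$$

A *wheel* of radius $a$ consists of a negative soliton at the origin $O$ and six positive solitons on the orbit of $A=a\omega_0$. Its six spokes and six rim edges all have length $a$. They contribute $+6$ and $-6$ to the weight of their class, so these twelve pairs cancel in (3). The other distances in the wheel are $\sqrt3a$ and $2a$, which exceed $1$ when $a>\kappa_p$.

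We will surround a wheel of radius $a\in(\kappa_p,1)$ by a frame in which all other distances are at least $1$. Then (A1) and (A4) hold, with $\kappa=a$. Call the pairs at distance exactly $1$ *links*, and write $i\sim j$ for a link. Two remarks simplify the verification.

First, distances can be checked in the sector. The angle between points of two different nonzero orbits is at least the angle between their representatives. Equality holds only for images of the representative pair. So it suffices to check pairs of representatives and pairs within one orbit.

Second, the gradient in $\mathcal V$ of a link length is the average of the full gradients over the orbit of that link. Consider the balance equation

$$Z_i=\sum_{j\sim i}\tau_{ij}(Z_i-Z_j),\tag{12}$$

with $\tau$ constant on orbits of links. Suppose that replacing the left side by zero forces $\tau=0$. Then the orbits of links have independent gradients, they are exactly the support classes, and (A2) holds. Condition (A3) then says that (12) has a solution with $\sigma_i\sigma_j\tau_{ij}<0$ on every link.

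For the smallest frame, add positive solitons on the orbit of $B=b\omega_0$ and negative solitons on the orbit of $C=c\omega_1$. This makes nineteen solitons. Impose $b-a=1$ and $|B-C|=1$. Let $\varphi$ and $\psi=150^\circ-\varphi$ be the angles of the triangle $OBC$ at $C$ and $B$. By the law of sines,

$$b=2\sin\varphi,\qquad c=2\sin\psi,\qquad a=2\sin\varphi-1.$$

On this curve, $|Z|^2/6$ equals

$$\Phi(\varphi)=(2\sin\varphi-1)^2+4\sin^2\varphi+4\sin^2\psi,$$

and

$$\Phi'(\varphi)=8\sin2\varphi-4\cos\varphi-4\sin2\psi.$$

We have $\Phi'(78^\circ)>0.07$ and $\Phi'(79^\circ)<-0.22$. Choose a zero between these angles. Then $0.956<a<0.964$; numerically, $a\approx0.958$.

We check the distances. Both $b$ and $c$ exceed $1$, and they are also the smallest distances within the orbits of $B$ and $C$. Further, $|A-C|=2\sin(\psi/2)>1$ because $\psi>60^\circ$. So the links are the images of $AB$ and $BC$, and only the twelve wheel pairs are shorter.

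The radial components of (12) at $A$ and $C$ read

$$a=-\tau_{AB},\qquad c=2\tau_{BC}\cos\varphi.$$

With zero left sides, these force $\tau=0$, which proves (A2). Since $\Phi'=0$, the Lagrange multiplier rule provides a solution of (12). The same two equations give $\tau_{AB}<0$ and $\tau_{BC}>0$, as (A3) requires. Proposition 1 now yields a 19-soliton of rate $a<1$.

### 4.4 Loading the frame: a dense set of rates

We can change the norm problem by attaching long radial chains to the frame. Their lengths will control the radius of the wheel.

Fix a target $\kappa_*\in(\kappa_p,1)$. Define $\varphi\in(60^\circ,90^\circ)$ by $4\sin\varphi=3+\kappa_*$, and put $\psi=150^\circ-\varphi$, which lies in the same interval. For a large integer $n$, let

$$n_0=\lfloor n\sqrt{\cos\psi}\rfloor,\qquad n_1=\lfloor n\sqrt{\cos\varphi}\rfloor.$$

Take the orbits of the following points.

| Points | Range | Sign |
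|---|---|---|
| $O$ | | $-$ |
| $(b+j)\omega_0$ | $-3\le j\le0$ | $+$ |
| $(b+j)\omega_0$ | $1\le j\le n_0$ | $(-1)^j$ |
| $P$ | inside the sector | $-$ |
| $(c+j)\omega_1$ | $0\le j\le n_1$ | $(-1)^j$ |

The wheel has radius $a=b-3$. With $B=b\omega_0$ and $C=c\omega_1$, let

$$\Sigma=\{(b,c,P)\in\mathbb R\times\mathbb R\times\mathbb R^2:\ |P-B|=|P-C|=1\}.$$

This set is compact. Choose a point of $\Sigma$ that maximizes

$$\Phi_n=\sum_{j=-3}^{n_0}(b+j)^2+\sum_{j=0}^{n_1}(c+j)^2+2|P|^2.$$

Let $Z^{(n)}$ be the resulting configuration, so that $|Z^{(n)}|^2=6\Phi_n$.

**Lemma 2.** *For large $n$, the configuration $Z^{(n)}$ is admissible. Its smallest distance is the radius of the wheel, which tends to $\kappa_*$.*

*Proof.* **Limit of the maximizers.** Uniformly on $\Sigma$,

$$\Phi_n=\mathrm{const}(n)+n^2(b\cos\psi+c\cos\varphi)+O(n).$$

The points $B_*=4\sin\varphi\,\omega_0$ and $C_*=4\sin\psi\,\omega_1$ are at distance $2$. The unit vector $\omega=(C_*-B_*)/2$ satisfies $\omega\cdot\omega_0=-\cos\psi$ and $\omega\cdot\omega_1=\cos\varphi$. Hence, on $\Sigma$,

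$$b\cos\psi+c\cos\varphi=\omega\cdot(C-P)+\omega\cdot(P-B)\le2.$$

Equality requires $C-P=P-B=\omega$. This forces $B=B_*$, $C=C_*$ and $P=(B_*+C_*)/2$.

By compactness, the maximizers of $\Phi_n$ converge to this point. In particular $a\to\kappa_*$. For large $n$, the point $P$ is inside the sector and

$$0<(B-P)\cdot\omega_0<\tfrac12,\qquad0<(C-P)\cdot\omega_1<\tfrac12.\tag{13}$$

**Distances.** Consecutive points of a chain are at distance $1$, and other pairs in that chain are farther apart. The two chains are at distance at least $c/2>1$ from each other. For a nonzero integer $j$, (13) gives

$$|B+j\omega_0-P|^2>1+j^2-|j|\ge1,$$

and the same holds for $C+j\omega_1$.

Every point outside the wheel is at distance greater than $1$ from $O$. For a point on a ray, this radius is also the smallest distance within its orbit. The nearest images of $P$ are its two mirror images, at distances tending to $2\sin\psi>1$ and $2\sin\varphi>1$.

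The links are therefore the consecutive pairs in the chains, $BP$, $CP$, and their images. Only the twelve wheel pairs are shorter. This proves (A1) and (A4).

**Multipliers.** Suppose the left side of (12) is replaced by zero. Working from the free ends of the chains, including the end on the wheel, we find $\tau=0$ on every radial link. The equations at $B$ and $C$, together with (13), then give $\tau_{BP}=\tau_{CP}=0$. This proves (A2).

Among nearby symmetric configurations with the same link lengths, $Z^{(n)}$ maximizes the norm. So (12) has a solution by the Lagrange multiplier rule. We find its signs by summing radial components along the chains.

- On a link beyond $B$ or $C$, $\tau$ is the sum of the radii farther out. It is positive, and the link joins opposite signs.
- On a link between the wheel and $B$, $\tau$ is minus the sum of the radii farther in. It is negative, and the link joins equal signs.
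- Summing over a whole chain shows that $2\tau_{BP}(B-P)\cdot\omega_0$ and $2\tau_{CP}(C-P)\cdot\omega_1$ are sums of radii. By (13), both multipliers are positive, and both links join opposite signs.

This proves (A3). ∎

### 4.5 Two polytopes that exert no force on each other

In the planar examples, only seven solitons have an unusually close neighbor. In dimension four, all of them can.

Identify $\mathbb R^4$ with $\mathbb C^2$. Fix even integers $k_1,k_2\ge2$, not both equal to $2$. Let $\Gamma$ consist of the rotations

$$\gamma_{j,l}(v_1,v_2)=\big(e^{i\pi j/k_1}v_1,\ e^{i\pi l/k_2}v_2\big),\qquad j\equiv l\pmod2,$$

and put $\chi(\gamma_{j,l})=(-1)^{(j-l)/2}$. This character is well defined because $k_1$ and $k_2$ are even. If $d=5$, we also impose evenness in the last coordinate.

Place a soliton of sign $\chi(\gamma)$ at each point $\gamma v$. There are $K=2k_1k_2$ solitons, and $v\in\mathbb C^2$ parametrizes $\mathcal V$. We have

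$$L|_{\mathcal V}=-\frac K2\sum_{\gamma_{j,l}\ne I}\chi(\gamma_{j,l})\,G(r_{j,l}),\qquad r_{j,l}^2=4|v_1|^2\sin^2\frac{\pi j}{2k_1}+4|v_2|^2\sin^2\frac{\pi l}{2k_2}.$$

When $j$ and $l$ are odd, replacing $l$ by $-l$ preserves the distance and reverses $\chi$. All odd terms therefore cancel. Geometrically, the even and odd rotations give two interlaced products of alternating polygons, with no net pair force between them.

Define $Z$ by $v_i=b_i:=1/(2\sin(\pi/k_i))$. Every even term has $r_{j,l}(Z)\ge1$. Equality holds exactly for $(\pm2,0)$ and $(0,\pm2)$, where $\chi=-1$. So there are two support classes. They have positive weights and distance functions $r_i=|v_i|/b_i$, whose gradients are independent. Differentiating the identity $|z|^2=K(b_1^2r_1^2+b_2^2r_2^2)$ on $\mathcal V$ gives (A3), with $\lambda_i=Kb_i^2$.

The smallest distance occurs at $(j,l)=(\pm1,\pm1)$ and satisfies

$$\kappa^2=\frac1{4\cos^2(\pi/2k_1)}+\frac1{4\cos^2(\pi/2k_2)}\in\Big(\frac12,1\Big).\tag{14}$$

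Since $1/\sqrt2>2/3>1/\theta$, the configuration is admissible. The case $(k_1,k_2)=(2,4)$ consists of two cubes, with $K=16$ and $\kappa^2=(3-\sqrt2)/2$.

### 4.6 Rate of convergence to a sum of solitons

The forces within a wheel cancel, but its solitons still deform one another.

**Lemma 3.** *The solutions obtained in Sections 4.3 and 4.4 satisfy*

$$\inf_{\tilde z}\|u(t)-R_{\tilde z}\|_{H^1}=t^{-\kappa+o(1)}.$$

*Proof.* The upper bound follows from $N\le M\delta$.

For the lower bound, give the central soliton the label $1$. By (Q1) and $0<Y\lesssim Q$,

$$r_{1j}^{-m}e^{-r_{1j}}\lesssim\sigma_1\sigma_j\langle f'(Q_1)Q_j,Y_1\rangle\lesssim e^{-r_{1j}}.$$

The six rim solitons have $\sigma_1\sigma_j=-1$ and $r_{1j}\sim\kappa\rho$. All other solitons have $r_{1j}(Z)>1$. So (7) becomes

$$\dot h_1^\pm=\nu^\pm h_1^\pm-g^\pm(t),\qquad g^\pm(t)=t^{-\kappa+o(1)}>0\quad\text{for }t\ge t_1.$$

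Since $h_1^+\to0$ and $\nu^-<0<\nu^+$,

$$h_1^+(t)=\int_t^\infty e^{\nu^+(t-s)}g^+(s)\,ds,\qquad h_1^-(t)=-\int_{t_1}^te^{\nu^-(t-s)}g^-(s)\,ds+O(e^{\nu^-t}).$$

Therefore

$$\langle\varepsilon,Y_1\rangle=\frac{h_1^+-h_1^-}{\zeta^+-\zeta^-}\ge t^{-\kappa-o(1)}.$$

It remains to show that other centers cannot remove this component. We need only consider $\tilde z$ with $\|u-R_{\tilde z}\|_{H^1}\le N$, so that $\|R_{\tilde z}-R_z\|_{H^1}\le2N$. Each of the $K$ distant centers $z_i$ must have a point of $\tilde z$ within bounded distance, and hence exactly one. After relabelling, the signs agree and $\tilde z-z\to0$. In $L^2$,

$$R_{\tilde z}-R_z=-\sum_i(\tilde z_i-z_i)\cdot\nabla Q_i+O(|\tilde z-z|^2).$$

The functions $\partial_kQ_i$ are nearly orthogonal, so $|\tilde z-z|\lesssim N$. We have $\langle\nabla Q_1,Y_1\rangle=0$, and $\langle\nabla Q_i,Y_1\rangle=o(\delta)$ for $i\ne1$ by (15) in the Appendix. Thus

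$$\langle u-R_{\tilde z},Y_1\rangle=\langle\varepsilon,Y_1\rangle+O(\delta^2)\ge t^{-\kappa-o(1)}.\qquad∎$$

### 4.7 Summary

Applying Proposition 1 to the configurations of Sections 4.3 to 4.5, and using Lemma 3, we obtain the following theorem.

**Theorem 1.** *Let $2\le d\le5$, $\alpha>0$, $p>2$ and $(d-2)p<d+2$. Then (1) has multi-solitons that violate the logarithmic law. More precisely:*

1. *There is a 19-soliton with $D(t)/\log t\to\kappa$ for some $\kappa\in(0.956,0.964)$.*
2. *Every nonempty open subinterval of $(\kappa_p,1)$ contains the rate $\kappa$ of a multi-soliton.*
3. *The solutions constructed for statements 1 and 2 are at $H^1$ distance $t^{-\kappa+o(1)}$ from the set of sums $R_{\tilde z}$. In particular, this distance is not $O(t^{-1})$.*
4. *Let $d\in\{4,5\}$, and let $k_1,k_2\ge2$ be even and not both $2$. There is a $2k_1k_2$-soliton in which the distance from every center to its nearest neighbor is asymptotic to $\kappa\log t$, with $\kappa<1$ given by (14).*

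## 5 Discussion

The computation behind the logarithmic law assumes that the closest pairs drive the motion. In our examples the driving pairs are still at distance $\log t$, but closer pairs are present and their forces cancel. The length of those closer pairs is determined by the stationarity of $|V|^2$. That condition involves the whole configuration, which is why distant chains can tune the size of the wheel.

Our solutions are symmetric, and their initial data are selected along several unstable directions. We make no claim that they are typical among multi-solitons. We have also not proved that $\kappa_p$ is the smallest possible rate. Below $1/\sqrt3$, the diagonals of the wheel enter the loss at leading order. Below $2/(p+1)$, our bound on the nonlinear interactions exceeds $1/t$.

Several questions remain. What is the infimum of all rates? Can a fixed number of solitons realize a continuum of rates? And how many solitons are needed to break the law? By [2, 5, 6, 7] and Theorem 1, the answer lies between five and nineteen, and it is at most sixteen in dimensions four and five.

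## References

[1] A. Banburski, Q. Liao, B. Miranda, T. Poggio, L. Rosasco, F. De La Torre, J. Hidary. Theory III: Dynamics and generalization in deep networks. arXiv:1903.04991.

[2] R. Côte, Y. Martel, X. Yuan, L. Zhao. Description and classification of 2-solitary waves for nonlinear damped Klein–Gordon equations. arXiv:1908.09527.

[3] R. Côte, Y. Martel, X. Yuan. Long-time asymptotics of the one-dimensional damped nonlinear Klein–Gordon equation. arXiv:2002.01826.

[4] R. Côte, H. Du. Construction of multi solitary waves with symmetry for the damped nonlinear Klein–Gordon equation. Preprint, 2024.

[5] K. Ishizuka. Long-time asymptotics of 3-solitary waves for the damped nonlinear Klein–Gordon equation. arXiv:2503.14889.

[6] K. Ishizuka. Long-time asymptotics of (1,3)-sign solitary waves for the damped nonlinear Klein–Gordon equation. arXiv:2602.01205.

[7] K. Ishizuka. Classification and long-time asymptotics of (2,2)-sign solitons for the damped nonlinear Klein–Gordon equation. arXiv:2609.13207.

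[8] K. Ishizuka. Nonexistence of (1,6)-sign soliton solutions for the damped nonlinear Klein–Gordon equation in 2D. arXiv:2611.26635.

[9] E. Feireisl. Finite energy travelling waves for nonlinear damped wave equations. *Quart. Appl. Math.* 56, 1998.

[10] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. arXiv:1710.10345.

[11] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. arXiv:1906.05890.

[12] M. Musso, F. Pacard, J. Wei. Finite-energy sign-changing solutions with dihedral symmetry for the stationary nonlinear Schrödinger equation. *J. Eur. Math. Soc.* 14, 2012.

[13] W. Ao, M. Musso, F. Pacard, J. Wei. Solutions without any symmetry for semilinear elliptic problems. *J. Funct. Anal.* 270, 2016.

[14] R. Côte, Y. Martel, F. Merle. Construction of multi-soliton solutions for the $L^2$-supercritical gKdV and NLS equations. *Rev. Mat. Iberoam.* 27, 2011.

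[15] K. Ishizuka, K. Nakanishi. Global dynamics around 2-solitons for the nonlinear damped Klein–Gordon equations. *Ann. PDE* 9, 2023.

[16] N. Burq, G. Raugel, W. Schlag. Long time dynamics for damped Klein–Gordon equations. *Ann. Sci. Éc. Norm. Supér.* 50, 2017.

# Appendix

## 6 Proof of Lemma 1

Assume (5), and write $R=R_z$ and $\Psi=f(R)-\sum_jf(Q_j)$. Error terms may depend on $M$, which is chosen before $t_0$. The constants $C_1$ and $C_2$ below do not depend on $M$.

### 6.1 Interactions

We have $|x-z_i|+|x-z_j|\ge\max\{r_{ij},|2x-z_i-z_j|\}$ and $Q\lesssim e^{-|x|}$. Hence, for fixed $s>0$, large $D$ and $i\ne j$,

$$\int|Q_iQ_j|^s\lesssim D^de^{-sD}.\tag{15}$$

Since $1-\beta<\frac12$, the $L^1$ and $L^2$ norms of $Q_iQ_j$ are $o(\delta)$. Since $q<\kappa\theta\le2\kappa$, both $D^de^{-\theta D}$ and $\delta^2$ are $O(t^{-q})$.

At a given point, let $X_1\ge X_2$ be the two largest of the numbers $|Q_j|$. Then $|\Psi|\lesssim X_1^{p-1}X_2\lesssim X_1X_2$, so $\|\Psi\|_{L^2}=o(\delta)$. We claim that for every $i$,

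$$\Big|\Psi-f'(Q_i)\sum_{j\ne i}Q_j\Big|\,|Q_i|\lesssim X_1^{p-1}X_2^2\lesssim(X_1X_2)^\theta.$$

If $|Q_i|=X_1$, Taylor's formula bounds the first factor by a constant times $X_1^{p-2}X_2^2+X_2^p$, and $X_2^p\le X_1^{p-2}X_2^2$. Otherwise $|Q_i|\le X_2$, and the first factor is bounded by a constant times $X_1^{p-1}X_2+X_2^{p-1}X_1\le2X_1^{p-1}X_2$. This proves the first inequality. The second follows from

$$X_1^{p-1}X_2^2\le X_1^{p+1-2\theta}(X_1X_2)^\theta,$$

because $\theta\le2$, $2\theta\le p+1$, and $X_1$ is bounded.

Let $\phi$ be $Y$ or one of the $\partial_kQ$, and put $\phi_i=\sigma_i\phi(\cdot-z_i)$. Since $|\phi|\lesssim Q$, the claim and (15) give

$$\langle\Psi,\phi_i\rangle=\sum_{j\ne i}\langle f'(Q_i)Q_j,\phi_i\rangle+O(t^{-q}).\tag{16}$$

### 6.2 Modulation equations

The remainder satisfies

$$\partial_t\varepsilon=\eta+\sum_j\dot z_j\cdot\nabla Q_j,\qquad\partial_t\eta=-2\alpha\eta-W+\Psi,$$

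where $W=-\Delta\varepsilon+\varepsilon-f(R+\varepsilon)+f(R)$. We have the pointwise bounds

$$|f(R+\varepsilon)-f(R)-f'(R)\varepsilon|\lesssim\varepsilon^2+|\varepsilon|^p,\qquad|f'(R)-f'(Q_i)|\,|\phi_i|\lesssim\sum_{j\ne i}|Q_iQ_j|.$$

With Sobolev's inequality and $N\le M\delta$, these give

$$\langle W,\phi_i\rangle=\langle\varepsilon,(H\phi)_i\rangle+O(\delta^2).\tag{17}$$

Differentiate (4) and use (17) with $H\partial_kQ=0$. The terms $2\alpha\eta$ cancel, leaving

$$2\alpha c_1\dot z_i=-\langle\Psi,\nabla Q_i\rangle+O(\delta^2+\delta|\dot z|).$$

In particular, $|\dot z|=o(\delta)$. Integration by parts gives

$$\langle f'(Q_i)Q_j,\nabla Q_i\rangle=-2\alpha c_1\sigma_i\sigma_j\nabla_{z_i}G(r_{ij}).$$

Together with (16), this proves (6).

Next differentiate $h_i^\pm$. We have $\langle\nabla Q_i,Y_i\rangle=0$, and $\langle\nabla Q_j,Y_i\rangle=o(\delta)$ for $j\ne i$. By (17),

$$\dot h_i^\pm=(\zeta^\pm-2\alpha)\langle\eta,Y_i\rangle+\nu_0^2\langle\varepsilon,Y_i\rangle+\langle\Psi,Y_i\rangle+O(\delta^2).$$

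The first two terms sum to $\nu^\pm h_i^\pm$, because $\nu^\pm\zeta^\pm=\nu_0^2$. With (16) and $\|\Psi\|_{L^2}=o(\delta)$, this proves (7).

The same computation for $h_i^0:=\langle\eta,\nabla Q_i\rangle$ gives

$$\dot h_i^0=-2\alpha h_i^0+o(\delta).\tag{18}$$

### 6.3 Energy estimate

Fix a small $\mu\in(0,\alpha]$ and put $\mu'=2\alpha-\mu$. Following [2], define

$$\mathcal E=\int|\nabla\varepsilon|^2+(1-\mu\mu')\varepsilon^2+(\eta+\mu\varepsilon)^2-2\big[F(R+\varepsilon)-F(R)-f(R)\varepsilon\big].$$

*Decay.* Put $\widetilde W=W-\mu\mu'\varepsilon$, so that

$$\partial_t\eta+\mu\eta=-\widetilde W-\mu'(\eta+\mu\varepsilon)+\Psi.$$

Differentiating $\mathcal E$ gives

$$\tfrac12\dot{\mathcal E}=-\mu\langle\widetilde W,\varepsilon\rangle-\mu'\|\eta+\mu\varepsilon\|_{L^2}^2+O\big(N(|\dot z|+\|\Psi\|_{L^2})\big).$$

This computation is valid in the energy space. Indeed, $E$ obeys the energy identity, and each term of $\mathcal E-2E$ can be differentiated using the duality between $H^1$ and $H^{-1}$.

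Taylor's formula gives $\langle\widetilde W,\varepsilon\rangle+\|\eta+\mu\varepsilon\|_{L^2}^2=\mathcal E+O(N^3)$. Since $\mu'\ge\mu$,

$$\dot{\mathcal E}\le-2\mu\mathcal E+o(\delta^2).\tag{19}$$

*Coercivity.* Choose smooth functions $\vartheta_0,\dots,\vartheta_K$ with $\sum\vartheta_i^2=1$ and $|\nabla\vartheta_i|\lesssim1/D$. For $i\ge1$, require $\vartheta_i=1$ on the ball of radius $D/4$ about $z_i$, and $\vartheta_i=0$ outside the ball of radius $D/2$. Let $H_i$ be the translate of $H$ to $z_i$. As $D\to\infty$,

$$\int|\nabla\varepsilon|^2+\varepsilon^2-f'(R)\varepsilon^2=\|\vartheta_0\varepsilon\|_{H^1}^2+\sum_{i\ge1}\langle H_i\vartheta_i\varepsilon,\vartheta_i\varepsilon\rangle+o(\|\varepsilon\|_{H^1}^2).$$

The left side differs from $\mathcal E-\|\eta\|_{L^2}^2$ by $O(\mu N^2+N^3)$. Apply (Q2) to each term of the sum. Removing the cutoffs from the resulting projections costs $o(N^2)$. By the definitions and (4),

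$$\langle\varepsilon,Y_i\rangle=\frac{h_i^+-h_i^-}{\zeta^+-\zeta^-},\qquad\langle\varepsilon,\nabla Q_i\rangle=-\frac{h_i^0}{2\alpha}.$$

For small $\mu$ and large $t_0$, we conclude that

$$N^2\le C_1\big(\mathcal E+|h^+|^2+|h^-|^2+|h^0|^2\big).\tag{20}$$

*Conclusion.* Prepared data have $N(t_0)\lesssim\delta(t_0)$, with a constant independent of $M$. So there is $C_2\ge1$ such that $N^2$, $\mathcal E$, $|h^-|^2$ and $|h^0|^2$ are all at most $C_2\delta^2$ at time $t_0$.

By (19), (7) and (18), each of the last three quantities satisfies an inequality $\dot X\le-cX+o(\delta^2)$ with $c>0$. Since $\dot\delta/\delta=O(1/t)$, the ratio $X/\delta^2$ has negative derivative whenever it equals $C_2$, provided $t_0$ is large. Hence these three quantities stay at most $C_2\delta^2$ on $[t_0,T]$.

Finally, $|h^+|^2\le K\delta^2$ by (5), so (20) gives $N^2\le C_1(3C_2+K)\delta^2$. The lemma follows on choosing $M$ with $M^2\ge4\max\{C_2,\ C_1(3C_2+K)\}$. ∎
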